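# Simpler Proofs for Survivable Set Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of Survivable Set Connectivity (SSC) consists of a simple undirected $n$-node graph with edge costs and $h$ pairs of node sets $(S_i,T_i)$ with requirements $k_i$. The task is to buy a cheapest subgraph with $k_i$ edge-disjoint $S_i$–$T_i$ paths for every $i$. Chalermsook, Grandoni and Laekhanukit (SODA 2015) proved two main theorems about this problem. We give simpler proofs of both, with the same bounds.

- Minimum Label Cover reduces to the rooted case of SSC with no change in the optimal cost. Our only gadget is a zero-cost 5-cycle through the root, and soundness follows by exhibiting one cut.
- A Las Vegas algorithm gives each pair connectivity $\Omega(k_i/\log n)$ at $O(\log^4 n\,(1+\frac{\log h}{k_{\min}}))$ times the optimal cost, where $k_{\min}=\min_i k_i$. Like the original, it starts from Räcke's tree embedding. It rounds all the trees together in one pass, and needs no bound on their height.

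## 1 Introduction

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes and costs $c:E\to\mathbb R_{\ge0}$. For $i=1,\dots,h$, let $S_i,T_i\subseteq V$ be disjoint sets and let $k_i\ge1$ be an integer. The *Survivable Set Connectivity* problem (SSC) asks for a cheapest subgraph containing $k_i$ edge-disjoint paths from $S_i$ to $T_i$ for each $i$. The paths may share endpoints. We assume that a solution exists and write OPT for the optimal cost. An instance is *uniform* if all the $k_i$ equal a common value $k$.

In the *Survivable Group Steiner Tree* problem (SGST), every $S_i$ is the same singleton $\{r\}$. The node $r$ is the *root*, and the sets $T_i$ are the *groups*.

Chalermsook, Grandoni and Laekhanukit [3] showed that SGST is as hard to approximate as Label Cover, while SSC has a polylogarithmic approximation if a logarithmic loss in connectivity is allowed. This paper reproves these two results.

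### 1.1 Our Contributions and Techniques

#### 1.1.1 Inapproximability Results

An instance of *Minimum Label Cover* (MLC) has a bipartite graph $Q=(A\cup B,F)$, a label set $L$, and a map $\pi_{ab}:L\to L$ for each $ab\in F$. The maps are given as tables, so the instance has size $m\ge|F||L|$. A *labeling* $\mathcal L$ gives each node $v$ a set $\mathcal L(v)\subseteq L$, at cost $\sum_v|\mathcal L(v)|$. It *covers* $ab$ if $\pi_{ab}(\ell)\in\mathcal L(b)$ for some $\ell\in\mathcal L(a)$. We seek a cheapest labeling that covers all of $F$.

**Theorem 1.1** ([3, Theorem 1.1]). *An MLC instance of size $m$ and maximum degree $\Delta$ can be transformed in polynomial time into a uniform SGST instance that has size $O(m)$, requirement $k=O(|L|\Delta)$, and the same optimal cost.*

Here the size of an SGST instance is its number of nodes, edges and groups. Each group has $O(|L|\Delta)$ members, as in [3]. The inapproximability bounds of [3, Corollary 1.1] use only this theorem and known hardness results for MLC, so they follow unchanged.

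The proof in [3] uses a gadget with seven new nodes and nine edges for each pair in $F\times L$. It then follows one of the $k$ paths node by node, using a tight cut and nodes of degree three to rule out every wrong turn.

Our proof (Section 3) uses two new nodes per pair, which close a 5-cycle through the root. A cycle that meets a group supplies two paths to it for free. If an edge of $Q$ is covered, one cycle can be rerouted to supply a third path. If it is not, an explicit cut crosses each of these cycles exactly twice and crosses nothing else.

#### 1.1.2 Approximation Algorithms

Let $k_{\min}=\min_i k_i$.

**Theorem 1.2.** *There is a Las Vegas algorithm for SSC, with polynomial expected running time, whose output costs $O(\log^4 n\,(1+\frac{\log h}{k_{\min}}))\cdot\mathrm{OPT}$ and has $\Omega(k_i/\log n)$ edge-disjoint $S_i$–$T_i$ paths for every $i$. For SGST, the factor $\log^4 n$ can be replaced by $\log^2 n$.*

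For uniform instances these are Theorems 1.4 and 1.3 of [3]. Unequal requirements need no extra work in our proof.

We keep the plan of [3]: solve the cut LP, pass to Räcke's trees, round on the trees, and take a union bound over small sets of deleted edges. Three changes shorten the argument (Section 2).

1. **All trees are used at once.** We round the disjoint union of the trees instead of sampling them. The effect of deleting edges is then bounded deterministically. This removes the distinction between good and bad trees and the outer loop of rounds.
2. **Heights play no role.** The analysis in [3] needs trees of logarithmic height. It obtains them by truncating the LP solution and inspecting Räcke's construction. We split paths at centroids, which works in any tree.
3. **Capacities are integers.** After one rounding down, flows become collections of paths that we simply count. One uniform random integer per node replaces the dyadic scales, the removal of small flow paths and the Chernoff bound.

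Besides linear programming and the max-flow min-cut theorem, we use only the statement of Räcke's theorem. The rounding estimate that [3] adapts from Garg, Konjevod and Ravi [7] is proved here in full.

### 1.2 Related Work

Encoding labels by unit-cost edges is standard; see Dodis and Khanna [6]. Padding with zero-cost edges is due to Kortsarz, Krauthgamer and Lee [10], and the idea of letting each group use up the unwanted edges near it comes from [3]. Liao, Chen, Laekhanukit and Zhang [11] built on [3] to prove hardness for SGST in terms of the number of groups. Our base instance is essentially the undirected form of the one they use for directed graphs. Both [3] and [11] set the requirement equal to the size of the group and reason about forced paths. What is new in our reduction is the padding by cycles and the cut that proves soundness.

The tree rounding of [3] was reused, with its dependence on the height, by Chen, Laekhanukit, Liao and Zhang [5] and by Chekuri and Jain [4]. The algorithm of [5] meets the requirements exactly, with a ratio polynomial in $\max_i k_i$, $\log n$ and $\log h$. For SGST with $k=1$, a recent preprint of Hajiaghayi and Yun [9] gives ratio $O(\log n\log h)$.

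Several ingredients of our rounding have precedents. The random repetition count is a reformulation of the $q$-marking of [3]. Embeddings with many copies of each node were used for distances by Bartal and Mendel [2] and by Haeupler, Hershkowitz and Zuzic [8]. The weighted second moment in Lemma 1.2 is the classical tool for percolation on trees; see Lyons [12]. Centroid decomposition is a standard substitute for bounded height.

### 1.3 Preliminaries

#### 1.3.1 LP-Relaxation

Let $\delta(X)$ be the set of edges with exactly one end in $X$. The cut LP is

$$\min\ c(x)=\sum_{e\in E}c(e)x_e\quad\text{s.t.}\quad x\in[0,1]^E,\quad x(\delta(X))\ge k_i\ \text{ whenever } S_i\subseteq X\subseteq V\setminus T_i .$$

Minimum cut computations separate its constraints, so an optimal solution $x$ can be found in polynomial time. It satisfies $c(x)\le\mathrm{OPT}$, and it supports a flow of value $k_i$ from $S_i$ to $T_i$.

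#### 1.3.2 Räcke's Trees

We use the following form of Räcke's theorem [13]; see [14, Section 15.2] or [1, Sections 3.1 and 4.5].

**Theorem 1.3** (Räcke). *Given a connected graph on at most $n$ nodes with positive capacities $x$, one can compute in polynomial time:*

- *$n^{O(1)}$ trees on its node set, with nonnegative weights summing to $1$;*
- *for each edge $f$ of each tree, a path $P_f$ in the graph joining the ends of $f$.*

*For an edge $f$ of a tree of weight $\lambda$, let $V_f$ be the nodes on one side of $f$ and put $y_f=\lambda\,x(\delta(V_f))$. Then, summing over the edges of all the trees,*

$$\sum_{f:\,e\in P_f}y_f\le\alpha\,x_e\quad\text{for every edge } e,\qquad\text{where }\alpha=O(\log n).\tag{1}$$

We may assume $\alpha\ge\ln n$. Apply the theorem to each component of the support of the LP solution $x$, and let the forest $\mathcal T$ be the disjoint union of all the resulting trees. Inequality (1) holds for $\mathcal T$ and every $e\in E$. Each node of $\mathcal T$ is a copy of a node of $G$. Let $S_i'$ and $T_i'$ consist of all copies of nodes of $S_i$ and $T_i$, respectively.

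**Lemma 1.1.** *In $\mathcal T$, the capacities $y$ support a flow of value $k_i$ from $S_i'$ to $T_i'$.*

*Proof.* Decompose an $S_i$–$T_i$ flow of value $k_i$ under $x$ into paths. For each path, of value $\varphi$, and each tree of its component, of weight $\lambda$, send $\lambda\varphi$ between the ends of the path in that tree. This uses a tree edge $f$ only if the original path crosses $\delta(V_f)$. So $f$ carries at most $\lambda\,x(\delta(V_f))=y_f$. ∎

From now on, $K=n^{O(1)}$ is the number of nodes of $\mathcal T$, and $\Lambda=1+\frac12+\dots+\frac1K=O(\log n)$.

#### 1.3.3 GKR Algorithm

Suppose the edges of $\mathcal T$ have integer capacities $z_f\ge0$. A *packing* is a multiset of paths that uses each edge $f$ at most $z_f$ times.

The following is the rounding step of [7]. Let $C$ be a subtree of $\mathcal T$, rooted at $v$. For a node $u$ of $C$, let $p(u)$ be the minimum of $1$ and the values $z_f/K$ along the $v$–$u$ path.

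> $\mathrm{GKR}(C,v)$: Independently keep each edge from a parent $w$ to a child $u$ with probability $p(u)/p(w)$, where $0/0=0$. Return the component of $v$.

The probabilities telescope, so $u$ is returned with probability $p(u)$. In particular, an edge $f$ is returned with probability at most $z_f/K$.

**Lemma 1.2.** *Given a packing of $j$ paths in $C$ that start at $v$, the probability that $\mathrm{GKR}(C,v)$ contains none of them is at most $e^{-j/(K\Lambda)}$.*

*Proof.* A path with no edge of capacity below $K$ is always returned, so assume that every path has such an edge. Classify the paths by their first such edge. Each class has fewer than $K$ paths, and different classes depend on disjoint sets of random choices. The claimed bound is multiplicative over the classes, so we may assume $1\le j<K$.

If a node $w$ lies on $t\ge1$ of the paths, then so does every edge between $v$ and $w$. Hence $p(w)\ge t/K$.

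Let $u_1,\dots,u_j$ be the ends of the paths, and let $w_{ss'}$ be the lowest common ancestor of $u_s$ and $u_{s'}$. Both $u_s$ and $u_{s'}$ are returned with probability $p(u_s)p(u_{s'})/p(w_{ss'})$. So $Y=\sum_s\mathbf 1[u_s\text{ is returned}]/p(u_s)$ satisfies

$$\mathbb E[Y]=j,\qquad \mathbb E[Y^2]=\sum_s\sum_{s'}\frac1{p(w_{ss'})}.$$

Fix $s$ and list $w_{s1},\dots,w_{sj}$ from deepest to shallowest. The $t$-th node in the list lies on at least $t$ paths, so the inner sum is at most $\sum_{t\le j}K/t\le K\Lambda$. By Cauchy–Schwarz,

$$\Pr[Y=0]\le1-\frac{\mathbb E[Y]^2}{\mathbb E[Y^2]}\le1-\frac{j}{K\Lambda}\le e^{-j/(K\Lambda)}.\qquad∎$$

## 2 Bicriteria Approximation for SSC

### 2.1 Algorithm

Every tree has a *centroid*, a node whose removal leaves components with at most half of the nodes each. Remove a centroid from each tree of $\mathcal T$ and recurse until no node remains. Let $C_v$ be the tree in which $v$ was chosen as the centroid. Two facts are immediate.

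- Each edge belongs to at most $\log_2K$ of the trees $C_v$.
- Each path of $\mathcal T$ lies in $C_v$, where $v$ is the first of its nodes to be removed.

**Algorithm 1.**

1. Compute $x$, the forest $\mathcal T$ and its capacities $y$.
2. Put $\gamma=\lceil6(1+\ln(4h)/k_{\min})\rceil$ and $z_f=\lfloor\gamma Ky_f\rfloor$.
3. For each node $v$ of $\mathcal T$, draw $t_v$ uniformly from $\{1,\dots,K\}$ and run $\mathrm{GKR}(C,v)$ exactly $\lceil2K\Lambda/t_v\rceil$ times. All random choices are independent.
4. Let $R$ be the set of all returned edges. Output $H=\bigcup_{f\in R}P_f$.

The running time is polynomial.

### 2.2 Analysis

**Lemma 2.1.** $\mathbb E[c(H)]=O(\gamma\log^4n)\cdot c(x)$.

*Proof.* The expected number of runs at a node is at most $2\Lambda^2+1$. An edge $f$ lies in at most $\log_2K$ trees $C_v$, and one run returns it with probability at most $z_f/K\le\gamma y_f$. Thus $\Pr[f\in R]=O(\gamma\log^3n)\,y_f$. Finally, (1) gives $\sum_fy_f\,c(P_f)\le\alpha\,c(x)$. ∎

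**Lemma 2.2.** *Fix a packing of $J$ paths from $S_i'$ to $T_i'$, and let $U$ be the set of edges they use. The probability that $R\cap U$ contains no $S_i'$–$T_i'$ path is at most $e^{-J/(2K)}$.*

*Proof.* Assign each path to the first of its nodes to be removed. Suppose that $v$ receives $j$ paths. Cutting them at $v$ gives two packings in $C_v$, each of $j$ paths starting at $v$. One leads to $S_i'$ and the other to $T_i'$.

Say that $v$ *succeeds* if its runs return at least one path from each packing. In that case $R\cap U$ connects $S_i'$ to $T_i'$ through $v$. Given $t_v$, Lemma 1.2 shows that $v$ fails with probability at most $2e^{-2j/t_v}$.

- If $j\le K$, then $t_v\le j$ with probability $j/K$. Since $2e^{-2}<\frac12$, the node $v$ fails with probability at most $1-j/(2K)$.
- If $j>K$, then $v$ fails with probability at most $2e^{-2j/K}$.

In both cases the bound is at most $e^{-j/(2K)}$. Different nodes fail independently, and their values of $j$ sum to $J$. ∎

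**Lemma 2.3.** *With probability at least $3/4$, the graph $H$ has more than $k_i/(2\alpha)$ edge-disjoint $S_i$–$T_i$ paths for every $i$.*

*Proof.* Fix $i$ and a set $D\subseteq E$ with $|D|\le k_i/(2\alpha)$. Delete from $\mathcal T$ every edge $f$ whose path $P_f$ uses an edge of $D$. By (1) and $x\le1$, the deleted edges have total $y$-capacity at most $k_i/2$.

By Lemma 1.1, every $S_i'$–$T_i'$ cut of the remaining forest has $y$-capacity at least $k_i/2$. Such a cut has fewer than $K$ edges, so its $z$-capacity is at least

$$\gamma Kk_i/2-K\ \ge\ 2K\,(k_i+\ln(4h)).$$

By the integral max-flow min-cut theorem, the remaining forest contains a packing of at least this many $S_i'$–$T_i'$ paths. Any $S_i'$–$T_i'$ path in $R$ that avoids the deleted edges maps to an $S_i$–$T_i$ walk in $H-D$. So by Lemma 2.2, $D$ separates $S_i$ from $T_i$ in $H$ with probability at most $e^{-k_i}/(4h)$.

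For each $i$, the number of choices of $D$ is at most $(|E|+1)^{k_i/(2\alpha)}\le n^{k_i/\alpha}\le e^{k_i}$. A union bound and Menger's theorem finish the proof. ∎

*Proof of Theorem 1.2 for SSC.* By Markov's inequality, $c(H)$ exceeds four times the bound of Lemma 2.1 with probability at most $1/4$. So with probability at least $1/2$, the output is within this cost and has the connectivity stated in Lemma 2.3. Both properties can be tested in polynomial time, and we repeat until both hold. Since $c(x)\le\mathrm{OPT}$ and $\gamma=O(1+\frac{\log h}{k_{\min}})$, the claim follows. ∎

#### 2.2.1 The case of SGST

Each tree $C$ of $\mathcal T$ contains at most one copy $v$ of the root. Replace Step 3 by $\lceil\Lambda\rceil$ runs of $\mathrm{GKR}(C,v)$ for each such copy. Now $\Pr[f\in R]\le\lceil\Lambda\rceil\gamma y_f$, so the expected cost is $O(\gamma\log^2n)\cdot c(x)$.

Every path in Lemma 2.2 now starts at a copy of the root. Applying Lemma 1.2 in each tree bounds the failure probability by $e^{-J/K}$, so Lemma 2.2 still holds. The rest of the proof is unchanged, and Theorem 1.2 follows.

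## 3 Approximation Hardness of SGST

This section proves Theorem 1.1. It uses nothing from Sections 1.3 and 2. We discard the isolated nodes of $Q$, which need no labels. At first each group has its own requirement.

### 3.1 Base Instance

Create a root $r$, a node $b$ for each $b\in B$, and a node $v^\ell$ for each $v\in A\cup B$ and $\ell\in L$. Add the following edges of cost $1$:

$$ra^\ell\quad(a\in A,\ \ell\in L),\qquad\qquad b^\ell b\quad(b\in B,\ \ell\in L).$$

Each node $v^\ell$ lies on exactly one of them, and buying that edge stands for giving the label $\ell$ to $v$.

### 3.2 Padding Scheme

For each $ab\in F$ and $\ell\in L$, add two nodes $s_{ab}^\ell$ and $t_{ab}^\ell$, and the cycle of zero-cost edges

$$Z_{ab}^\ell=(r,\ s_{ab}^\ell,\ a^\ell,\ b^{\ell'},\ t_{ab}^\ell,\ r),\qquad\text{where }\ell'=\pi_{ab}(\ell).$$

These cycles are pairwise edge-disjoint.

```
   r ---- s ---- a^ℓ ---- b^ℓ' ---- t ---- r
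                  ‖        ‖
                  r        b
```

*Figure 1: One cycle and its two unit-cost edges, drawn double. All three occurrences of $r$ are the same node.*

For each $ab\in F$, define the group

$$G_{ab}=\{b\}\ \cup\ \{s_{ab'}^\ell: ab'\in F,\ \ell\in L\}\ \cup\ \{t_{a'b}^\ell: a'b\in F,\ a'\ne a,\ \ell\in L\}.$$

The second set includes the case $b'=b$. Exactly $d_{ab}=|L|(\deg_Q(a)+\deg_Q(b)-1)$ of the cycles meet $G_{ab}$, each in one node. The requirement of $G_{ab}$ is $k_{ab}=2d_{ab}+1$.

For a labeling $\mathcal L$, let $H_{\mathcal L}$ consist of all zero-cost edges and the unit-cost edges of the labels in $\mathcal L$.

**Lemma 3.1.** *The graph $H_{\mathcal L}$ has $k_{ab}$ edge-disjoint paths from $r$ to $G_{ab}$ if and only if $\mathcal L$ covers $ab$.*

*Proof.* Suppose $\ell\in\mathcal L(a)$ and $\ell'=\pi_{ab}(\ell)\in\mathcal L(b)$. Each of the $d_{ab}$ cycles that meet $G_{ab}$ splits into two paths from $r$ to $G_{ab}$. Replace the two paths of $Z_{ab}^\ell$ by the three paths

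$$(r,\ s_{ab}^\ell),\qquad(r,\ a^\ell,\ s_{ab}^\ell),\qquad(r,\ t_{ab}^\ell,\ b^{\ell'},\ b).$$

They use only edges of $Z_{ab}^\ell$ and two bought edges, so we obtain $2d_{ab}+1$ edge-disjoint paths.

Now suppose that $\mathcal L$ does not cover $ab$. The set

$$X=G_{ab}\ \cup\ \{a^\ell:\ell\notin\mathcal L(a)\}\ \cup\ \{b^\ell:\ell\in\mathcal L(b)\}$$

contains the group and not the root. No unit-cost edge of $H_{\mathcal L}$ leaves $X$: those incident to $b$ have both ends in $X$, and the others have neither.

A cycle that misses $G_{ab}$ also misses $X$. Each of the other $d_{ab}$ cycles meets $X$ in a set of consecutive nodes:

- $Z_{ab'}^\ell$ with $b'\ne b$ meets $X$ in $s_{ab'}^\ell$ and possibly its neighbor $a^\ell$.
- $Z_{a'b}^\ell$ with $a'\ne a$ meets $X$ in $t_{a'b}^\ell$ and possibly its neighbor $b^{\pi_{a'b}(\ell)}$.
- $Z_{ab}^\ell$ meets $X$ in a nonempty prefix of $(s_{ab}^\ell,\ a^\ell,\ b^{\pi_{ab}(\ell)})$. Indeed, $a^\ell\notin X$ together with $b^{\pi_{ab}(\ell)}\in X$ would mean that $\mathcal L$ covers $ab$.

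Hence exactly $2d_{ab}<k_{ab}$ edges of $H_{\mathcal L}$ leave $X$. ∎

*Proof of Theorem 1.1.* We may assume that an SGST solution contains all zero-cost edges. It is then $H_{\mathcal L}$ for a unique labeling $\mathcal L$, which has the same cost. By Lemma 3.1, $H_{\mathcal L}$ is feasible exactly when $\mathcal L$ is. So the two optimal costs agree.

We make the requirements uniform as in [3]. Let $k=\max_{ab}k_{ab}<4|L|\Delta$, attach $k$ leaves to $r$ by zero-cost edges, and add $k-k_{ab}$ of these leaves to $G_{ab}$. This raises the connectivity of $G_{ab}$ by exactly $k-k_{ab}$.

The construction takes polynomial time. It has $|F|$ groups and $O(|F||L|)=O(m)$ nodes and edges. ∎

## 4 Discussions and Open Problems

In our reduction the zero-cost edges alone give every group connectivity exactly $k-1$. So Theorem 1.1 also applies to the problem of raising connectivity by one, as was observed for the original reduction in [3].

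We have not improved the approximation factors. In Algorithm 1, the logarithmic loss in connectivity comes from the congestion $\alpha$ in (1). The algorithm of [5] avoids this loss but pays a factor polynomial in the requirements. We do not know whether a constant loss in connectivity can be combined with a cost factor that is polylogarithmic in $n$ and $h$ for all requirements.
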